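# Maximum Hands-Off Control on a Clock: An Entropy Law for Single-Input Hyperbolic Plants at Almost Every Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparse a sampled bang-off-bang control can be if it must keep an unstable plant bounded. The plant is linear, single-input and controllable, with no pole on the imaginary axis. Let $\chi$ be the sampling period times the sum of the real parts of the unstable poles. If $\chi>\log 3$, almost no initial state can be kept bounded. If $\chi<\log 3$, let $r^*\in(0,2/3)$ solve $-r\log r-(1-r)\log(1-r)+r\log 2=\chi$. For all such sampling periods outside a set of Hausdorff dimension zero, the feasible initial states have positive measure, and the optimal sparsity rate is exactly $r^*$ for almost all of them. An example shows that exceptional periods exist. For every period with $\chi<\log3$, we also show that any rate above $r^*$ is achieved by feedback, with practical stability under sufficiently small disturbances, after an arbitrarily small offline perturbation of the sampling instants.

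## I. Introduction

Thrusters, relays and on/off valves are either idle or fully active, and one wants them to be active as rarely as possible. Nagahara, Quevedo and Nešić [1] formalized this objective as *maximum hands-off control*. They proved that, under normality, the sparsest control is $L^1$-optimal and takes only the values $-1,0,1$. For feedback they introduced the *sparsity rate*, the long-run fraction of time during which the input is nonzero, and gave a self-triggered scheme that meets a prescribed rate. Later work treats optimality conditions [2] and parametric uncertainty [3]; see [4] for a survey.

The controls in [1] switch at instants that depend on the state with infinite precision. A digital controller switches on a clock. It then cannot cancel a typical unstable mode in finite time, and has to keep intervening. The basic question is how often.

We answer it for controllable single-input linear plants with no pole on the imaginary axis. For sampling period $\tau$, the critical sparsity rate $r^*$ is given by

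$$
-r^*\log r^*-(1-r^*)\log(1-r^*)+r^*\log 2=\tau\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda , \tag{1}
$$

where the sum is over the poles and the right side is assumed to be less than $\log 3$. We prove this in two forms.

1. On a uniform clock without disturbances, $r^*$ is the optimal rate for almost every feasible initial state, provided $\tau$ avoids a set of Hausdorff dimension zero (Theorem 12).
2. For every such $\tau$, exceptional or not, each rate above $r^*$ is achieved by feedback against all sufficiently small disturbances, if the sampling instants are shifted offline by arbitrarily small amounts (Theorem 16). For fast sampling, the initial state may range over a prescribed compact subset of the null-controllable region.

The right side of (1) is familiar from the data-rate theorem [5], [6] and invariance entropy [7], and our lower bound is their volume argument. In those theories the designer chooses which input each symbol stands for. Here each symbol is applied to the plant as it is, and different control sequences may have the same or nearly the same effect. These overlaps can make the bound unattainable (Section VI). Our results show that generically they cost nothing.

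Overlaps are the central difficulty in the theory of Bernoulli convolutions, which contains the closest earlier work. Building on Solomyak [8] and Hochman [9], Shmerkin [10] proved absolute continuity on the line outside a zero-dimensional set of parameters. Shmerkin and Solomyak [11] treated one complex multiplier. For real diagonal matrices, Rapaport [12] obtained dimension formulas, and Solomyak [13] obtained Fourier decay for almost all parameters. We need absolute continuity for an arbitrary unstable spectrum, including Jordan blocks and complex poles with different growth rates, with the sampling period as the only parameter. This is Theorem 11, which to our knowledge is new in this generality.

Its proof follows Hochman's comparison of entropies at two scales and Shmerkin's splitting into two convolution factors. The main new step replaces Hochman's inverse theorem by a short information-theoretic argument that needs no conformality or diagonal structure. We prove all the fractal-geometric statements that we use.

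Section II collects preliminaries. Section III formulates the problem and proves the lower bound. Section IV solves the problem on a uniform clock, and Section V treats feedback. Section VI gives examples, and Section VII concludes.

## II. Mathematical Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about the origin. We write $|E|$ for Lebesgue measure, $\#E$ for cardinality, and $\lfloor x\rfloor$ for the coordinatewise integer part. "Dimension zero" refers to Hausdorff dimension. Following [1], with an upper limit in place of a limit, the sparsity rate of a signal is

$$
R_\infty(u)=\limsup_{t\to\infty}\frac1t\,\bigl|\{s\in[0,t]:u(s)\ne0\}\bigr|.
$$

A *word* is a finite string of *letters* from $\{-1,0,1\}$. An *$r$-random letter* equals $\pm1$ with probability $r/2$ each, and $0$ otherwise. Its entropy

$$
\Psi(r)=-r\log r-(1-r)\log(1-r)+r\log2
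$$

increases from $0$ to $\log3$ on $[0,2/3]$. For $r$ in this interval, the number of words of length $N$ with at most $rN$ nonzero letters lies between $e^{N\Psi(r)-O(\log N)}$ and $e^{N\Psi(r)}$.

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information [14]. The letter $Z$ denotes a standard Gaussian vector independent of everything else, and $\gamma$ its density. We use three standard facts.

**(F1)** If $S$ takes finitely many values and $\mathbb E\|V\|^2=O(1)$, then $H(\lfloor S\rfloor\mid S+V)=O(1)$ and $h(S+V+Z)=H(\lfloor S\rfloor)+O(1)$.

The first claim holds because the integer vector $\lfloor S\rfloor-\lfloor S+V\rfloor$ has bounded second moment, hence bounded entropy. For the second, write $h(S+V+Z)=I(\lfloor S\rfloor;S+V+Z)+h(S+V+Z\mid\lfloor S\rfloor)$. The last term lies between $h(Z)$ and a constant.

**(F2)** (Pinsker) If $W'$ is a function of $W$, the conditional densities of a random vector $O$ satisfy $\mathbb E\|p_{O|W}-p_{O|W'}\|_1\le\sqrt{2I(W;O\mid W')}$.

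**(F3)** (Wiener) The translates of $\gamma$ span a dense subspace of $L^1(\mathbb R^n)$.

## III. Sampled Maximum Hands-Off Control Problem

Consider the plant

$$
\dot x(t)=Ax(t)+bu(t)+d(t),\qquad x(0)=x_0\in\mathbb R^n ,
$$

with disturbance $d$. Throughout the paper we assume that

1. $(A,b)$ is controllable;
2. $A$ has no eigenvalue on the imaginary axis, and at least one with positive real part.

Let $\chi$ be the right side of (1), with eigenvalues counted with multiplicity. When $\chi<\log 3$, put $r^*=\Psi^{-1}(\chi)\in(0,2/3)$.

**Definition 1 (Clock).** A *clock* with sampling period $\tau$ and *dither* $\varepsilon\in[0,\tau/2)$ is a sequence $t_k=k\tau+\theta_k$ with $\theta_0=0$ and $|\theta_k|\le\varepsilon$. It does not depend on the state or the disturbance. It is *uniform* if $\varepsilon=0$, and *periodic* if $(\theta_k)$ is periodic. A control is *admissible* if it equals a letter $u_k$ on each *slot* $[t_k,t_{k+1})$.

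**Problem 2 (Maximum hands-off control on a clock).** Let $d=0$, and let $\mathcal K$ be the set of initial states from which some admissible control keeps $x$ bounded. For $x_0\in\mathcal K$, find the infimum $\rho(x_0)$ of $R_\infty(u)$ over all such controls.

The stable part of the state stays bounded under bounded inputs, and the unstable part is again a controllable plant. In the proofs we therefore assume that all eigenvalues of $A$ have positive real part. We choose coordinates in which $\|e^{-At}\|\le e^{-at}$ for $t\ge 0$ and some $a>0$. Then $\det e^{\tau A}=e^\chi$, and the undisturbed state is bounded if and only if

$$
x_0=-\int_0^\infty e^{-As}b\,u(s)\,ds. \tag{2}
$$

Every such integral lies in $B_{R_1}$, where $R_1=\|b\|/a$.

**Proposition 3 (Lower bound).** *Fix any clock. If $\chi>\log3$, then $|\mathcal K|=0$. If $\chi<\log3$, then $\rho(x_0)\ge(1-2\varepsilon/\tau)r^*$ for almost every $x_0\in\mathcal K$.*

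*Proof.* By (2), the first $N$ letters confine $x_0$ to a translate of $e^{-At_N}B_{R_1}$, whose volume is $O(e^{-N\chi})$. Hence $|\mathcal K|=O(3^Ne^{-N\chi})$, which proves the first claim.

For $r<r^*$, the states that admit a solution of (2) with at most $rN$ nonzero letters among the first $N$ have measure $O(e^{N(\Psi(r)-\chi)})$. This is summable, so almost every state has this property for only finitely many $N$. Each slot has length at least $\tau-2\varepsilon$, and letting $r\uparrow r^*$ finishes the proof. ∎

The feasible set is large when sampling is fast. Let $\mathcal R$ be the set of states that a measurable input with $|u|\le1$ can steer to the origin in finite time. The next proof uses a form of sum-up rounding [15].

**Lemma 4.** *Let $\mathcal X\subset\mathcal R$ be compact and $d=0$. There are $\tau_0,R_2,R_3>0$ such that the following holds on every clock with $\tau\le\tau_0$ and $\varepsilon\le\tau/100$.*

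1. *All states in $\mathcal X$ can be steered into $B_{R_2}$ at a common clock instant.*
2. *Starting from $B_{R_2}$ at a clock instant, the state can be kept in $B_{R_3}$ even if the letter in every fourth slot is prescribed arbitrarily.*

*In particular, $\mathcal X\subset\mathcal K$.*

*Proof.* To imitate an input $v$, let $e$ be the running integral of $v-u$, and put $u_k=\operatorname{sgn}e(t_k)$ in each free slot. If all slots are free and $|v|\le1$, then $|e|$ does not increase over a slot on which $e$ keeps its sign. If every fourth slot is prescribed and $|v|\le1/4$, the same holds over four consecutive slots, since $2\cdot1.02<3\cdot0.98$. In both cases $e=O(\tau)$. Integration by parts shows that the responses to $u$ and $v$ differ by $O(\tau)$ over bounded times.

By controllability and compactness, all of $\mathcal X$ can be steered to $0$ in a common time with $|v|\le1$. Also, some ball $B_{R_2}$ can be steered to $0$ in unit time with $|v|\le1/4$. For small $\tau$, the imitating controls bring the state into $B_{R_2}$ at the next clock instant. Repeating the second maneuver proves 2). ∎

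## IV. Solution on a Uniform Clock

We show that when the letters in (2) are independent and $r$-random with $r>r^*$, the resulting initial state has a density.

### A. Entropy of Random Controls

In this subsection $T$ is any real $n\times n$ matrix whose eigenvalues have modulus greater than one, in coordinates where $\|T^{-1}\|<1$. Let $D_1,D_2,\dots$ be independent, identically distributed vectors taking finitely many values. Put

$$
X=\sum_{j\ge1}T^{-j}D_j,\qquad S_N=\sum_{j=1}^NT^{N-j}D_j .
$$

Let $\mu_N$ be the law of $T^NX$, and $\mu=\mu_0$. We write $X_N$ for a vector with law $\mu_N$ that is independent of the other vectors in the same expression. Splitting the series gives

$$
T^mS_N+X_m\sim\mu_{m+N}. \tag{3}
$$

Call the system *separated* if every $T$-invariant subspace $V\ne\mathbb R^n$ has the following property. For some $c>0$ and all large $N$, distinct values of $(D_1,\dots,D_N)$ give values of $S_N$ at distance at least $c^N$ modulo $V$.

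**Lemma 5.** *Let $E_N=h(X_N+Z)$. The increments $E_{N+1}-E_N$ increase to a limit $\kappa\le\log|\det T|$, and $H(\lfloor S_N\rfloor)=E_N+O(1)$.*

*Proof.* By (3),

$$
E_{N+1}-E_N=I(D_1;\,D_1+X_0+T^{-N}Z).
$$

The covariance of $T^{-N}Z$ decreases with $N$, so this information is nondecreasing. Moreover,

$$
E_N=N\log|\det T|+h(X_0+T^{-N}Z)\le N\log|\det T|+O(1).
$$

The last claim follows from (3) and (F1). ∎

We next consider the translations that $\mu_N$ eventually hides. For $f\in L^1(\mathbb R^n)$, write $f_v=f(\cdot-v)$. By (3), $\|f*\mu_N\|_1$ is nonincreasing in $N$. Its limit $\langle f\rangle$ is a translation-invariant seminorm, of a kind familiar from random walks on groups. Define

$$
G=\{v:\langle f_v-f\rangle=0\text{ for all }f\in L^1\},\qquad \Delta(v)=\langle\gamma_v-\gamma\rangle .
$$

**Lemma 6.**

1. *$\Delta$ is continuous and vanishes exactly on $G$, which is a $T$-invariant linear subspace.*
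2. *Let $\pi$ be the quotient map onto $\mathbb R^n/G$, and $\pi_*$ integration along its fibers. For all $F\in L^1$ and all $N$,*
$$
\langle F\rangle\le\|\pi_*(F*\mu_N)\|_1. \tag{4}
$$
3. *For the system induced on $\mathbb R^n/G$, the corresponding subspace is $\{0\}$.*

*Proof.* 1) We have $|\Delta(v)-\Delta(w)|\le\|\gamma_v-\gamma_w\|_1\le\|v-w\|$. The functions $f$ with $\langle f_v-f\rangle=0$ form a closed translation-invariant subspace, so (F3) gives $G=\{\Delta=0\}$. Thus $G$ is a closed subgroup of $\mathbb R^n$. Since $T$ maps $\mu_N$ to $\mu_{N+1}$, a change of variables gives $TG=G$.

The identity component of $G$ is a $T$-invariant subspace that is open in $G$. For $v\in G$ we have $T^{-k}v\to0$, so $v$ belongs to this component.

2) Let $\phi_R$ be the uniform probability measure on $G\cap B_R$. Dominated convergence gives $\langle F-F*\phi_R\rangle=0$, and hence

$$
\langle F\rangle=\langle F*\phi_R\rangle\le\|F*\mu_N*\phi_R\|_1 .
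$$

For $f\in L^1(G)$ we have $\|f*\phi_R\|_1\to|\int f|$ as $R\to\infty$, because large balls are asymptotically invariant under each fixed translation. Applying this on each fiber proves (4).

3) Suppose $\pi v$ belongs to the subspace of the induced system. For $F=f_v-f$, the right side of (4) then tends to zero. Hence $v\in G$. ∎

The next lemma is the key step. If no translation is hidden, a noisy observation of the whole series reveals information about its leading terms at every scale at which they are spread out.

**Lemma 7.** *If the system is separated and $G=\{0\}\ne\mathbb R^n$, then $\kappa\ge H(D_1)$.*

*Proof.* Let $c$ be the separation constant for $V=\{0\}$, and choose $C_0>0$ with $c\|T^{-1}\|^{-C_0}>1$. Fix an integer $l\ge1$. For large $N$ put

$$
U=T^l,\qquad m=\lceil C_0N/l\rceil,\qquad Y=U^mS_N,\qquad O=Y+X_{lm}+Z.
$$

For each integer $j\le m$, let $W_j=(\lfloor U^{-i}Y\rfloor)_{j\le i\le m}$. Then $W_j$ is a function of $W_{j-1}$, and $W_m=\lfloor S_N\rfloor$.

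Distinct values of $(D_1,\dots,D_N)$ give values of $Y$ more than $\sqrt n$ apart, so $W_0$ determines $(D_1,\dots,D_N)$. By Lemma 5,

$$
H(W_0\mid W_m)=\bigl(H(D_1)-\kappa\bigr)N+o(N). \tag{5}
$$

By (3), $I(Y;O)=E_{lm+N}-E_{lm}\le\kappa N$. By (F1) applied to $U^{-m}O$, we have $I(W_m;O)=E_N+O(1)$. Therefore

$$
0\le I(Y;O)-I(W_m;O)=o(N).
$$

Fix an integer $s\ge1$, and let $I_j=I(W_{j-s};O\mid W_j)=I(W_{j-s};O)-I(W_j;O)$. Telescoping gives

$$
\sum_{j=1}^mI_j\le s\bigl(I(Y;O)-I(W_m;O)\bigr)=o(N). \tag{6}
$$

Now fix $1\le j\le m$. Let $Y'$ be a conditionally independent copy of $Y$ given $W_j$, and put $v=U^{-j}(Y-Y')$. Then $\|v\|\le\sqrt n$.

Given $W_j$, the number of possible values of $W_{j-1}$ is bounded in terms of $U$. Given also $Y'$ and the event $\|Uv\|<1$, it is at most $3^n$. On the complementary event, $v$ lies in a fixed compact set not containing $0$. There $\Delta$ has a positive minimum, because $G=\{0\}$. Conditioning on $Y'$ and on which event occurs, we obtain

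$$
H(W_{j-1}\mid W_j)\le\log2+n\log3+C_l\,\mathbb E\Delta(v), \tag{7}
$$

where $C_l$ does not depend on $N$, $j$ or $s$.

Since $\|U^{-j}\|\le1$, we can add independent Gaussian noise to $U^{-j}O$ so that the total Gaussian noise is standard. The result $O_j$ is $U^{-j}Y$ plus an independent vector with density $f=\gamma*\mu_{l(m-j)}$. For every $w$,

$$
\Delta(w)\le\|f_w-f\|_1\le\|w\|.
$$

Given $W_{j-s}$, the vector $U^{-j}Y$ lies in a set of diameter at most $\epsilon_s=\sqrt n\|U^{-s}\|$. So $p_{O_j|W_{j-s}}$ is within $\epsilon_s$ of $f_{U^{-j}Y}$ in $L^1$. By (F2) and data processing,

$$
\mathbb E\|f_{U^{-j}Y}-p_{O_j|W_j}\|_1\le\epsilon_s+\sqrt{2I_j}.
$$

The same holds for $Y'$, and the triangle inequality gives

$$
\mathbb E\Delta(v)\le2\epsilon_s+2\sqrt{2I_j}.
$$

Choose $s$ so that $2C_l\epsilon_s\le1$. Sum (7) over $j$, and use (6) and the Cauchy–Schwarz inequality:

$$
H(W_0\mid W_m)\le(2+n\log3)\,m+o(N).
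$$

Comparison with (5) yields $H(D_1)-\kappa\le(2+n\log3)C_0/l$. Let $l\to\infty$. ∎

**Proposition 8.** *If the system is separated and $H(D_1)>\log|\det T|$, then for $\mu$-almost every $x$,*

$$
\liminf_{N\to\infty}-\frac1N\log\mu(x+T^{-N}B_1)\ge\log|\det T|. \tag{8}
$$

*Proof.* *Step 1: $G=\mathbb R^n$.* Otherwise, consider the system induced on $\mathbb R^n/G$. It is separated, so its digits still have entropy $H(D_1)$. Its determinant has modulus at most $|\det T|$. Lemmas 5–7 then give $H(D_1)\le\log|\det T|$, a contradiction.

*Step 2: $\kappa=\log|\det T|$.* Let $Z'$ be an independent Gaussian vector such that $T^{-1}Z+Z'$ is standard, and put $O_N=X_N+T^{-1}Z+Z'$. Since $E_{N+1}=\log|\det T|+h(X_N+T^{-1}Z)$,

$$
\log|\det T|-(E_{N+1}-E_N)=I(Z';O_N).
$$

Let $\hat Z$ be a finite-valued function of $Z'$ with $\mathbb E\|Z'-\hat Z\|^2\le\epsilon$. By Step 1 and (4), $\langle F\rangle=0$ whenever $\int F=0$. Thus the finitely many conditional densities of $O_N$ given $\hat Z$ approach one another in $L^1$, and $I(\hat Z;O_N)\to0$. Data processing and the Gaussian channel bound give

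$$
I(Z';O_N\mid\hat Z)\le I(Z';T^{-1}Z+Z'\mid\hat Z)\le\tfrac12\|T\|^2\epsilon .
$$

As $\epsilon$ is arbitrary, $I(Z';O_N)\to0$.

*Step 3: the pointwise bound.* We use the idea of local entropy averages [16]. Fix $R\ge1+\max\|D_1\|/(1-\|T^{-1}\|)$. The sets $T^{-N}(S_N+B_R)$ decrease with $N$ and contain $X+T^{-N}B_1$. Fix $l$, and let $m_j$ be the $\mu$-measure of the set with $N=jl$.

We have $S_{(j+1)l}=T^lS_{jl}+S'$, where $S'$ has the law of $S_l$ and is independent of $D_1,\dots,D_{jl}$. Condition on these earlier digits. For $z$ in the range $\mathcal Z$ of $\lfloor S'\rfloor$, let $p_z$ be the largest value of $m_{j+1}/m_j$ on the event $\lfloor S'\rfloor=z$. Balls of radius $R$ centered in distinct unit cubes have bounded overlap, so $\sum_zp_z\le C$ with $C$ independent of $l$.

The variables

$$
\zeta_j=-\log\bigl(p_{\lfloor S'\rfloor}+1/\#\mathcal Z\bigr)
$$

are uniformly bounded in $j$ and satisfy $\zeta_j\le-\log(m_{j+1}/m_j)$. By Gibbs' inequality, their conditional means are at least $H(\lfloor S_l\rfloor)-\log(C+1)$. The strong law for bounded martingale differences shows that the left side of (8) is almost surely at least $(E_l-O(1))/l$. Let $l\to\infty$ and use Step 2. ∎

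### B. Exceptional Sampling Periods

The first lemma is a standard separation estimate, as in [9].

**Lemma 9.** *For every $\tau>0$ outside a set of dimension zero, there is $c>0$ such that, for all large $N$,*

$$
|P(e^{\tau\lambda})|\ge c^N
$$

*for every eigenvalue $\lambda$ of $A$ and every nonzero polynomial $P$ of degree less than $N$ with coefficients in $\{0,\pm1,\pm2\}$.*

*Proof.* Restrict $\tau$ to a compact interval, and choose $\eta\in(0,1)$ such that $|e^{\tau\lambda}|\ge1+2\eta$ there. The reversed polynomial of $P$ has modulus at least $1$ at the origin, and at most $2/(1-|z|)$ in the unit disk. By Jensen's formula, $P$ has at most $k_0=k_0(\eta)$ roots of modulus at least $1+\eta$. Its other roots are at distance at least $\eta$ from $e^{\tau\lambda}$.

If $c<\eta$ and $|P(e^{\tau\lambda})|<c^N$, one of the large roots is therefore within $(c/\eta)^{N/k_0}$ of $e^{\tau\lambda}$. Comparing moduli places $\tau$ in one of $O(5^N)$ intervals of length $O((c/\eta)^{N/k_0})$. The set of $\tau$ for which this happens infinitely often has dimension at most $k_0\log5/\log(\eta/c)$. This tends to zero with $c$. ∎

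The second lemma is an Erdős–Kahane argument (see [10], [13]). We compare two parameters through the product of their characteristic polynomials, which avoids any assumption on the Jordan structure.

**Lemma 10.** *For every $t>0$ outside a set of dimension zero, the following holds with $T=e^{tA}$. The pair $(T,b)$ is controllable. Moreover, for independent $r$-random letters with $0<r<1$, the law $\nu$ of $\sum_{j\ge1}u_jT^{-j}b$ satisfies $|\hat\nu(\xi)|\le C\|\xi\|^{-\sigma}$ for some $C,\sigma>0$.*

*Proof.* Controllability is lost only for a discrete set of $t$. Restrict $t$ to a compact interval $J\subset(0,\infty)$ avoiding this set.

For $\|\xi\|\ge1$, write $\xi=(T^\top)^N\eta$ with $1\le\|\eta\|\le\|T\|$. Then $N\ge\log\|\xi\|/\log\|T\|-1$, and

$$
|\hat\nu(\xi)|\le\prod_{k=0}^{N-1}|1-r+r\cos2\pi s_k|,\qquad s_k=\eta^\top T^kb. \tag{9}
$$

Let $p_t$ be the characteristic polynomial of $T$. If $s$ and $s'$ come from $(t,\eta)$ and $(t',\eta')$, then $s-s'$ satisfies the linear recurrence with characteristic polynomial $p_tp_{t'}$. Hence

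$$
|s_k-s'_k|\le C_1\max_{1\le i\le2n}|s_{k-i}-s'_{k-i}|, \tag{10}
$$

uniformly over $t,t'\in J$. Choose $\omega>0$ with $2\omega(C_1+1)<1$. Call $k$ *far* if $s_k$ is at distance at least $\omega$ from $\mathbb Z$.

Let $J_{N,\alpha}$ be the set of $t\in J$ for which some $\eta$ gives fewer than $\alpha N$ far indices $k<N$. By (9), power decay holds at $t$ if, for some $\alpha>0$, the point $t$ lies in only finitely many $J_{N,\alpha}$.

We count the sequences $(K_k)_{k<N}$ of nearest integers to $(s_k)$ that arise in $J_{N,\alpha}$. First fix the set of far indices. The first $2n$ integers have $O(1)$ possible values. Given the preceding integers, (10) leaves at most $2C_1+3$ values for $K_k$. It leaves only one value if none of $k-2n,\dots,k$ is far. Including the choice of the far indices, there are $O(e^{\beta(\alpha)N})$ sequences, where $\beta(\alpha)\to0$ as $\alpha\to0$.

Suppose $(t,\eta)$ and $(t',\eta')$ give the same integers, so that $|s_k-s'_k|\le1$ for $k<N$. The recurrence $p_{t'}$ annihilates $s'$. Applying it to $s-s'$ gives

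$$
\eta^\top p_{t'}(T)T^kb=O(1),\qquad k<N-n.
$$

The last $n$ of these relations and controllability give $\|\eta^\top p_{t'}(T)T^{N-2n}\|=O(1)$. Thus $\|\eta^\top p_{t'}(T)\|=O(e^{-c_1N})$, where $c_1=a\min J$. Since $\|\eta\|\ge1$,

$$
\prod_{i,j}\bigl|e^{t\lambda_i}-e^{t'\lambda_j}\bigr|=|\det p_{t'}(T)|=O(e^{-c_1N}).
$$

One factor is $O(e^{-c_1N/n^2})$. Comparing moduli, $t'$ is within $O(e^{-c_1N/n^2})$ of one of the numbers $t\operatorname{Re}\lambda_i/\operatorname{Re}\lambda_j$.

So $J_{N,\alpha}$ is covered by $O(e^{\beta(\alpha)N})$ intervals of that length. The set $\limsup_NJ_{N,\alpha}$ has dimension at most $n^2\beta(\alpha)/c_1$, which tends to zero with $\alpha$. ∎

Let $\mathcal E$ consist of the exceptional $\tau$ of Lemma 9, all $\tau$ having an integer multiple that is exceptional in Lemma 10, and the single $\tau$ with $\chi=\log3$. This set depends only on the plant and has dimension zero.

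### C. Maximum Hands-Off Control and Entropy

**Theorem 11 (Absolute continuity).** *Suppose $(A,b)$ is controllable and all eigenvalues of $A$ have positive real part. Let $\tau\notin\mathcal E$ and $M=e^{\tau A}$. If $u_1,u_2,\dots$ are independent $r$-random letters with $0<r<1$ and $\Psi(r)>\log\det M$, then $\sum_{k\ge1}u_kM^{-k}b$ has an absolutely continuous law.*

*Proof.* We split the series as in [10]. Choose $q$ with $(q-1)\Psi(r)>q\chi$, and put

$$
T=M^q,\qquad D_j=\sum_{i=1}^{q-1}u_{qj-i}M^ib .
$$

The law in question is $\mu*\nu$, where $\mu$ is as in Section IV-A and $\nu$ is the law of $\sum_ju_{qj}T^{-j}b$.

Any $T$-invariant subspace $V\ne\mathbb R^n$ is annihilated by a complex left eigenvector $w$ of $T$. As $(T,b)$ is controllable, $w^\top b\ne0$ and the eigenspace is one-dimensional. So $w$ is also a left eigenvector of $A$, with some eigenvalue $\lambda$. For two distinct choices of the letters in $S_N$, the values of $w^\top S_N$ differ by $(w^\top b)P(e^{\tau\lambda})$, where $P$ is as in Lemma 9 and has degree less than $qN$.

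Hence the system is separated, and $H(D_1)=(q-1)\Psi(r)>\log\det T$. Proposition 8 applies.

Fix $\epsilon>0$. Let $\mu^\Gamma$ be the restriction of $\mu$ to the set of $x$ such that

$$
\mu(x+T^{-N}B_1)\le\Gamma e^{\epsilon N}(\det T)^{-N}\quad\text{for all }N\ge0.
$$

By (8), $\mu^\Gamma\uparrow\mu$ as $\Gamma\to\infty$. If $\varphi_N$ is the uniform density on $T^{-N}B_{1/2}$, then

$$
\|\mu^\Gamma*\varphi_N\|_2^2\le\frac{\int\mu(x+T^{-N}B_1)\,d\mu^\Gamma(x)}{|T^{-N}B_{1/2}|}=O(e^{\epsilon N}).
$$

For a fixed small $c>0$, we have $|\hat\varphi_N|\ge1/2$ on $\Lambda_N=(T^\top)^NB_c$. Plancherel's theorem gives $\int_{\Lambda_N}|\widehat{\mu^\Gamma}|^2=O(e^{\epsilon N})$. Outside $\Lambda_{N-1}$, Lemma 10 gives $|\hat\nu|=O(\|T^{-1}\|^{\sigma N})$.

Choose $\epsilon$ with $e^{\epsilon}\|T^{-1}\|^{2\sigma}<1$. Summing over the shells $\Lambda_N\setminus\Lambda_{N-1}$ shows that $\mu^\Gamma*\nu$ has an $L^2$ density. Let $\Gamma\to\infty$. ∎

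**Theorem 12 (Entropy law).** *Let the plant satisfy the assumptions of Section III, and let the clock be uniform with $\tau\notin\mathcal E$. Then $|\mathcal K|>0$ if and only if $\chi<\log3$. In that case,*

$$
\rho(x_0)=r^*\quad\text{for almost every }x_0\in\mathcal K .
$$

*Proof.* In view of Proposition 3, assume $\chi<\log3$ and fix $r\in(r^*,2/3)$. Let $\mathcal G\subset\mathcal K$ be the set of states (2) with $R_\infty(u)\le r$. It is a continuous image of a Borel set, hence Lebesgue measurable.

On a uniform clock, (2) reads

$$
x_0=-A^{-1}(M-I)\sum_{k\ge1}u_{k-1}M^{-k}b,
$$

and $A^{-1}(M-I)$ is invertible. Independent $r$-random letters have sparsity rate $r$ almost surely. Theorem 11 therefore gives $|\mathcal G|>0$.

Let $x_0\in\mathcal K$, with a bounded trajectory $x(\cdot)$. Changing finitely many letters does not affect the sparsity rate, so

$$
x_0+M^{-N}\bigl(\mathcal G-x(N\tau)\bigr)\subset\mathcal G .
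$$

If $\psi_N$ is the uniform density on $M^{-N}B_{2R_1}$, it follows that $\mathbf 1_{\mathcal G}*\psi_N\ge|\mathcal G|/|B_{2R_1}|$ everywhere on $\mathcal K$. But $\mathbf 1_{\mathcal G}*\psi_N\to\mathbf 1_{\mathcal G}$ in $L^1$. Hence $|\mathcal K\setminus\mathcal G|=0$. Let $r\downarrow r^*$ along a sequence. ∎

By Lemma 4, the conclusion covers almost every state in a given compact subset of $\mathcal R$ once $\tau\notin\mathcal E$ is small enough.

## V. Hands-Off Feedback Control on a Dithered Clock

A disturbance can push the state into the null set that Theorem 12 leaves out. We now remove this null set, and the exceptional periods, by choosing the dither. Throughout this section $0<\varepsilon<\tau/2$.

### A. Codes and Switches

Consider a block of $L$ slots with $\theta_0=\theta_L=0$ and interior dither $\theta$. A word $w$ moves the undisturbed state from $x$ to $e^{L\tau A}(x+\Phi_w(\theta))$, where its *effect* is

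$$
\Phi_w(\theta)=\sum_{k=0}^{L-1}w_k\int_{t_k}^{t_{k+1}}e^{-As}b\,ds .
$$

The effect is linear in $w$, and

$$
\partial\Phi_w/\partial\theta_k=(w_{k-1}-w_k)e^{-At_k}b. \tag{11}
$$

Call $k\in\{1,\dots,L-1\}$ a *jump* of $w$ if $w_{k-1}\ne w_k$. A *code* is a set $\mathcal C$ of more than $e^{L\chi}$ words of length $L$, any two of which have a difference with at least $n$ jumps.

At most $(5L)^n$ differences have fewer than $n$ jumps. Greedy selection therefore gives the following codes for large $L$.

- If $\Psi(r')>\chi$ and $r'<2/3$, there is a code whose words have at most $r'L$ nonzero letters.
- If $4\chi<\log3$, there is a code with $4\mid L$ whose words use only every fourth slot.

Fix a code and put $U=e^{L\tau A}$, so that $\#\mathcal C>\det U$. By controllability, $\det(e^{-As_1}b,\dots,e^{-As_n}b)$ is a nonzero analytic function of $(s_1,\dots,s_n)$. We can thus choose $\theta^*\in(-\varepsilon,\varepsilon)^{L-1}$ at which any $n$ of the vectors $e^{-At_k}b$, $0<k<L$, are independent.

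For each pair of distinct codewords $c,c'$, apply (11) and the inverse function theorem to $n$ jump coordinates of $c-c'$. The other coordinates only translate the effect. We obtain a cube $\Theta\subset(-\varepsilon,\varepsilon)^{L-1}$ centered at $\theta^*$, and constants $C_2,\varrho>0$, with two properties.

**(P1)** For $\theta$ uniform on $\Theta$, the density of $\Phi_{c-c'}(\theta)$ is at most $C_2$.

**(P2)** $\Phi_{c-c'}(\Theta)\supset\Phi_{c-c'}(\theta^*)+B_{2\varrho}$.

The next proof is a second-moment argument of the type used for randomly perturbed self-affine sets [17].

**Lemma 13 (Filling).** *There is $c_0>0$ with the following property. Let $Q$ be a symmetric convex body with $|Q|\ge(\#\mathcal C)^{-N}$. For some dither on $N$ consecutive blocks, the set $\mathcal F$ of effects of concatenations of $N$ codewords satisfies $|\mathcal F+Q|\ge c_0$.*

*Proof.* Draw the dithers $\theta^{(j)}$ of the blocks independently and uniformly from $\Theta$. A concatenation has effect $\sum_{j<N}U^{-j}\Phi_{c_j}(\theta^{(j)})$. Let $\Phi,\Phi'$ be the effects of two independent uniform concatenations. These first differ in block $j$ with probability at most $(\#\mathcal C)^{-j}$. Applying (P1) to that block gives

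$$
\Pr(\Phi-\Phi'\in2Q)\le(\#\mathcal C)^{-N}+C_2|2Q|\sum_{j\ge0}\Bigl(\frac{\det U}{\#\mathcal C}\Bigr)^j\le\frac{|Q|}{c_0}.
$$

Fix a dither for which this bound holds conditionally. Let $f$ be the density of $\Phi$ plus an independent uniform point of $Q$. Then $\int f^2\le1/c_0$, and $f$ is supported on $\mathcal F+Q$. The Cauchy–Schwarz inequality finishes the proof. ∎

Overlaps now become useful. Two words with almost the same effect can be tuned to differ by any prescribed small vector.

**Lemma 14 (Switches).** *There are concatenations $w,w'$ of codewords, of a common length $L_0$, with the following property. For any $s_1,\dots,s_g\in B_\varrho$, there is a dither on $g$ consecutive segments of $L_0$ slots such that replacing $w'$ by $w$ in segment $i$ adds $s_i$ to the state at time $gL_0\tau$.*

*Proof.* Use $\theta^*$ in each of $N$ blocks. The $(\#\mathcal C)^N$ translates of $U^{-N}B_{\varrho/2}$ by the effects lie in a fixed ball, and their total volume tends to infinity. So two distinct concatenations have effects differing by an element of $U^{-N}B_\varrho$.

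Delete their common initial blocks. The remaining words $w,w'$ differ in the first block, and their effects differ by an element of $B_\varrho$. By (P2), changing the dither of that block makes the difference equal to any chosen vector in $B_\varrho$. In segment $i$, choose the vector $e^{-(g-i+1)L_0\tau A}s_i$. ∎

### B. Control Algorithm

We use a few switches to fill the holes left by Lemma 13. The squaring argument below comes from covering codes [18].

**Lemma 15.** *Let $\chi<\log3$ and $r>r^*$. There are a multiple $P$ of $\tau$, a dither of size at most $\varepsilon$ on $[0,P]$ vanishing at both ends, and a ball $\bar x+B_\varsigma$ with $\varsigma>0$ and the following property. When $d=0$, each state in the ball is steered into $\bar x+B_{\varsigma/2}$ at time $P$ by a word that is nonzero for a total time of at most $rP$.*

*Proof.* Choose $r^*<r'<\min\{r,2/3\}$, and decrease $\varepsilon$ until $r'(1+2\varepsilon/\tau)\le r$. Use a code with at most $r'L$ nonzero letters per word. Every concatenation of codewords then meets the time budget.

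For large $N$ put

$$
\varsigma=e^{-\sqrt N},\qquad Q=U^{-N}B_{\varsigma/4}.
$$

Since $\#\mathcal C>\det U$, Lemma 13 applies. The set $\mathcal F+Q$ lies in a fixed ball, so its image in the torus $\mathbb R^n/\mathbb Z^n$ has measure at least some $c_2\in(0,1)$ independent of $N$.

If a subset of the torus misses measure $p$, its union with a uniformly random translate misses measure $p^2$ on average. We can therefore choose $v_1,\dots,v_k\in[0,1)^n$, with $k=O(\log N)$, such that the translates of $\mathcal F+Q$ by their subset sums miss measure at most $(1-c_2)^{2^k}<|Q|$.

The set $Q$ embeds in the torus, so each of its translates meets this union. Thus every $y\in B_2$ is the sum of an element of $\mathcal F+2Q$, a subset sum of the $v_i$, and an integer vector of norm $O(\log N)$. Cut each $v_i$, and $O(\log N)$ copies of each signed coordinate vector, into $O(1)$ equal pieces of norm at most $\varrho$. This gives $s_1,\dots,s_g\in B_\varrho$, with $g=O(\log N)$, such that every $y\in B_2$ can be written

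$$
y=\Phi+\sum_{i\in\mathcal I}s_i+q,\qquad \Phi\in\mathcal F,\quad \mathcal I\subset\{1,\dots,g\},\quad q\in2Q. \tag{12}
$$

Place the $g$ segments of Lemma 14 before the $N$ blocks of Lemma 13. Let $t_*=gL_0\tau$ and $P=t_*+NL\tau$. Let $-\bar x\in B_{R_1}$ be the effect of using $w'$ in all $g$ segments. From the state $x$ we can then reach

$$
x(P)=U^N\Bigl(e^{At_*}(x-\bar x)+\sum_{i\in\mathcal I}s_i+\Phi\Bigr).
$$

Let $x\in\bar x+B_\varsigma$. Since $\|e^{At_*}\|=N^{O(1)}$, the vector $y=U^{-N}\bar x-e^{At_*}(x-\bar x)$ lies in $B_2$ for large $N$. Choosing $\Phi$ and $\mathcal I$ from (12) gives $x(P)=\bar x-U^Nq\in\bar x+B_{\varsigma/2}$. ∎

**Algorithm 1 (Hands-off feedback control).**

1. Offline, construct the dither of Lemma 15 and repeat it with period $P$.
2. At each time $jP$, measure the unstable part of the state.
3. Apply on $[jP,(j+1)P)$ a word given by Lemma 15 for this measurement.

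### C. Practical Stability

As in [1], practical stability means that the state is bounded and returns to a fixed bounded set at the measurement times.

**Theorem 16.** *Let the plant satisfy the assumptions of Section III. Let $\tau$ be any period with $\chi<\log3$, and let $r>r^*$ and $0<\varepsilon<\tau/2$. There are a periodic clock with dither $\varepsilon$, a compact set $\Omega$ with nonempty interior, and $\delta>0$ such that, for every $x_0\in\Omega$ and every disturbance with $\|d(t)\|\le\delta$, Algorithm 1 gives:*

1. *$x(jP)\in\Omega$ for all $j$;*
2. *$x(t)$ is bounded, uniformly in $x_0$ and $d$;*
3. *$R_\infty(u)\le r$.*

*Moreover, let $\mathcal X\subset\mathcal R$ be compact, and suppose $\tau$ is below a threshold depending only on the plant and $\mathcal X$. Then $\Omega$ and $\delta$ can be chosen so that a finite initial segment of clock, also with dither $\varepsilon$, suffices to steer every $x_0\in\mathcal X$ into $\Omega$ under these disturbances.*

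*Proof.* Let $\Omega$ be the product of $\bar x+B_\varsigma$ with a large Lyapunov ellipsoid of the stable part, invariant under all inputs with $|u|\le1$ and $\|d\|\le1$. Choose $\delta\le1$ so that the disturbance moves the unstable part by at most $\varsigma/2$ in time $P$. Lemma 15 and induction give 1) and 3). Claim 2) follows because the measurement times are $P$ apart.

For the last assertion, require $\tau\le\tau_0$ and $4\chi<\log3$. We may assume $\varepsilon\le\tau/100$, and that the ellipsoid contains the stable parts of $\mathcal X$. First steer the unstable part into $B_{R_2}$ on a uniform clock, by Lemma 4.

Next apply Lemma 14 to a code using only every fourth slot. Choose the vectors $s_i$ so that their subset sums form a $\varsigma/2$-net of $\bar x+B_{R_3}$. With $w'$ in every segment, Lemma 4 supplies letters for the other slots that leave the final state in $B_{R_3}$. Keep these letters. By linearity, using $w$ in a suitable set of segments instead puts the final state in $\bar x+B_{\varsigma/2}$. This plan has a duration independent of $x_0$, so decreasing $\delta$ absorbs the disturbance. ∎

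The threshold is sharp. By Proposition 3, no rate $r<r^*$ can be achieved on a set with nonempty interior once $\varepsilon<\tau(1-r/r^*)/2$, even when $d=0$. The theorem is an existence result, and the tolerance $\delta$ produced by its proof is very small.

## VI. Example

Consider a plant whose unstable part consists of a Jordan block of size two at $0.2$ and the pair $0.3\pm2i$. Then $\chi=\tau$, and (1) gives the following values.

| $\tau$ | $0.01$ | $0.1$ | $1$ |
|---|---|---|---|
| $r^*$ | $0.0012$ | $0.017$ | $0.45$ |

By Theorem 16, each of these rates can be approached with arbitrarily small dither. Neither the Jordan block nor the oscillation enters the answer. In general, $r^*\sim\chi/\log(1/\chi)$ as $\tau\to0$.

Next consider $\dot x=x+u$ with the uniform period $\tau=\log2$. Here $\mathcal K=[-1,1]$ and $r^*\approx0.227$. By (2), the first $N$ letters are signed binary digits of an integer within distance one of $-2^Nx_0$.

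Reitwiesner [19] showed that every integer has a signed binary expansion of minimal weight with no two adjacent nonzero digits. For our integers it has length at most $N+1$. For $r<1/3$, the number of such strings with at most $rN$ nonzero digits is

$$
\sum_{k\le rN}\binom{N+2-k}{k}2^k=e^{Nf(r)+o(N)},
$$

where

$$
f(r)=(1-r)\log(1-r)-r\log r-(1-2r)\log(1-2r)+r\log2 .
$$

The function $f$ is strictly concave, with maximum $\log2$ at $r=1/3$. The argument of Proposition 3 now gives $\rho(x_0)\ge1/3$ almost everywhere. Thus the exceptional set in Theorem 12 cannot be dispensed with. By Theorem 16, an arbitrarily small dither restores the threshold $r^*\approx0.227$.

## VII. Conclusion

For controllable single-input plants without imaginary poles, the sparsity rate needed by sampled bang-off-bang control is determined by the volume growth of the unstable modes per sample. The law is exact on a uniform clock for almost every period and almost every feasible state. With an arbitrarily small offline dither, it is the threshold for practical stability at every period with $\chi<\log 3$.

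We have not described the exceptional periods explicitly. Nor have we shown that a uniform clock attains the same threshold against worst-case disturbances. These two questions remain, as do poles on the imaginary axis, several inputs, and efficient computation of the control words.

## References

[1] M. Nagahara, D. E. Quevedo, and D. Nešić, "Maximum hands-off control: A paradigm of control effort minimization," *IEEE Trans. Autom. Control*, vol. 61, 2016; arXiv:1408.3025.

[2] D. Chatterjee, M. Nagahara, D. E. Quevedo, and K. S. M. Rao, "Characterization of maximum hands-off control," *Syst. Control Lett.*, vol. 94, 2016.

[3] S. Ganguly and K. Kashima, "Robust maximum hands-off optimal control: Existence, maximum principle, and $L^0$-$L^1$ equivalence," arXiv:2601.07256, 2026.

[4] L. Ballotta, G. Joseph, et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

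[5] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[6] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[7] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, 2009.

[8] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Ann. of Math.*, vol. 142, 1995.

[9] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[10] P. Shmerkin, "On the exceptional set for absolute continuity of Bernoulli convolutions," *Geom. Funct. Anal.*, vol. 24, 2014.

[11] P. Shmerkin and B. Solomyak, "Absolute continuity of complex Bernoulli convolutions," *Math. Proc. Cambridge Philos. Soc.*, vol. 161, 2016.

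[12] A. Rapaport, "Dimension of diagonal self-affine sets and measures via non-conformal partitions," arXiv preprint, 2023.

[13] B. Solomyak, "Fourier decay for homogeneous self-affine measures," *J. Fractal Geom.*, vol. 9, 2022.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] S. Sager, H. G. Bock, and M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.*, vol. 133, 2012.

[16] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

[17] T. Jordan, M. Pollicott, and K. Simon, "Hausdorff dimension for randomly perturbed self affine attractors," *Comm. Math. Phys.*, vol. 270, 2007.

[18] G. D. Cohen, "A nonconstructive upper bound on covering radius," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[19] G. W. Reitwiesner, "Binary arithmetic," *Advances in Computers*, vol. 1, 1960.
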